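\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{A Short Analysis of Stochastic Streaming Gradients\\
with Time-dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two convergence theorems of
Godichon-Baggioni, Werge and Wintenberger for mini-batch stochastic gradient descent
with time-dependent and biased gradients. One theorem concerns the last iterate and
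the other its Polyak-Ruppert average. We show that (i) one scalar recursion controls
both the second and the fourth moment, and (ii) centering the whole gradient estimate
removes every covariance between mini-batches from the analysis of the average. The
assumptions and the leading constants for the average are unchanged, and its bias and
dependence terms improve. The original statement for the average omits a dependence
term that its proof retains. An example shows that such a term is necessary and that
ours has the exact order.
\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) \citep{rm} is well suited to data that arrive as a
stream, and averaging its iterates makes it statistically efficient
\citep{ruppert,pj}. For independent data and unbiased gradients, \citet{bm} proved
non-asymptotic bounds for both estimates, and \citet{gwwa} extended them to
mini-batches of varying size.

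In a time series, a new mini-batch depends on the earlier ones, so its gradient need
not be conditionally unbiased. \citet{gww}, cited below as GWW, cover this situation.
Their Theorem~1 bounds the error of the last iterate, and their Theorem~2 bounds that
of the average. The proof solves a second-moment recursion with an imported
proposition. It then derives and solves a different recursion for the fourth moment,
estimates two double sums of covariances, and evaluates many power sums in three
regimes each. We know of no shorter proof under their assumptions.

\textbf{Contributions.} We prove both theorems with most of this work removed. Only
textbook inequalities and the orthogonality of martingale increments are used.
\begin{itemize}
\item \textbf{One recursion for both moments.} The expectation of the usual expansion
of the squared error gives the second-moment recursion. The $L^2$ norm of the same
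expansion gives the same recursion for the fourth moment, with one factor $1$ replaced
by $3$. A separate fourth-moment analysis is therefore unnecessary. We solve the
recursion by comparison with a constant.
\item \textbf{Averaging without covariances.} We write the averaged error as a
martingale, a sum treated by parts, and a remainder bounded term by term. No double
sum occurs, and all power sums lie in a single regime. The projection is handled by
one pointwise inequality.
\item \textbf{A stronger and corrected conclusion.} We recover Theorem~1 of GWW as
stated. For the average, we improve the bound that ends their proof of Theorem~2: its
five bias terms become one, its dependence term decreases, and its logarithms
disappear. The statement in their main text leaves out the dependence term, and in
that form it is false. For the standard noise exponent $\sigma=1/2$, our theorem gives
that statement for exactly those exponents for which it is true.
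\end{itemize}

\textbf{Organization.} Section~\ref{sec:problem} recalls the setting.
Section~\ref{sec:conv} states the results and relates them to earlier work.
Section~\ref{sec:example} presents the example. Appendix~\ref{sec:proofs} contains the
whole proof of both theorems. Appendix~\ref{sec:verif}, on which they do not depend,
verifies the example.

\section{Problem Formulation, Assumptions, and Methods}\label{sec:problem}

The task is to estimate the minimizer $\theta^*$ of an objective $F:\R^d\to\R$. It lies
in a closed convex set $\Theta$. At time $t\ge1$ we observe a differentiable random loss
$f_t$, the mean of $n_t$ individual losses. The starting point $\theta_0\in\Theta$ is
deterministic, or random with a finite moment of the order $p$ in use, and
$\F_t=\sigma(\theta_0,f_1,\dots,f_t)$. We write $|\cdot|$ for the Euclidean and operator
norms, and $\|X\|_p=(\E|X|^p)^{1/p}$. All assumptions are those of GWW, with their
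numbering.

\subsection{Assumptions on the Objective: Convexity and Smoothness}

\begin{assumption}[Quasi-strong convexity]\label{a:convex}
$F$ is differentiable, $\nabla F(\theta^*)=0$, and for some $\mu>0$ and all
$\theta\in\Theta$,
\[
F(\theta^*)\ge F(\theta)+\langle\nabla F(\theta),\theta^*-\theta\rangle
+\tfrac{\mu}{2}|\theta-\theta^*|^2 .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{a:hess}
With $H=\nabla^2F(\theta^*)$, we have
$|\nabla^2F(\theta)-H|\le C_\nabla'|\theta-\theta^*|$ on $\Theta$.
\end{assumption}

GWW also include a Lipschitz condition on $\nabla F$ here, which we do not need.

\subsection{Assumptions on the Gradient Estimates: Dependence, Bias, and Noise}

The next conditions are imposed for all $t\ge1$ and all $\F_{t-1}$-measurable
$\theta\in\Theta$. As in GWW, they are applied only at $\theta_{t-1}$ and $\theta^*$.

\begin{assumption}[Dependence and bias]\label{a:dep}
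$\|\E[\nabla f_t(\theta)\mid\F_{t-1}]-\nabla F(\theta)\|_p^p
\le\nu_t^p(D_\nu^p\|\theta-\theta^*\|_p^p+B_\nu^p)$, where $D_\nu,B_\nu\ge0$.
\end{assumption}

\begin{assumption}[Expected smoothness]\label{a:lip}
$\|\nabla f_t(\theta)-\nabla f_t(\theta^*)\|_p\le C_\kappa\|\theta-\theta^*\|_p$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{a:noise}
$\|\nabla f_t(\theta^*)\|_p\le\sigma_t$.
\end{assumption}

\subsection{Streaming Methods}

The projected stochastic streaming gradient method (PSSG) and its average are
\begin{equation}\label{eq:alg}
\theta_t=\mathcal P_\Theta\bigl(\theta_{t-1}-\gamma_t\nabla f_t(\theta_{t-1})\bigr),
\qquad
\bar\theta_t=\frac1{N_t}\sum_{i=1}^tn_i\theta_{i-1},
\qquad N_t=\sum_{i=1}^tn_i,
\end{equation}
where $\mathcal P_\Theta$ is the Euclidean projection. The unprojected method (SSG) is
the case $\Theta=\R^d$, since the assumptions must hold wherever the iterates go.

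\section{Convergence Analysis}\label{sec:conv}

Fix $p\in\{2,4\}$ and put $u_t=\|\theta_t-\theta^*\|_p$. For $p=2$, $u_t^2$ is the mean
squared error $\delta_t$ of GWW. The error of the average is
$\bar\delta_t=\E|\bar\theta_t-\theta^*|^2$. Both theorems rest on one inequality.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{a:convex} and \ref{a:dep}--\ref{a:noise} hold with $p\in\{2,4\}$.
For any positive $(\gamma_t)$,
\[
u_t^2\le u_{t-1}^2
-2\gamma_t\bigl[(\mu-D_\nu\nu_t)u_{t-1}^2-B_\nu\nu_tu_{t-1}\bigr]
+(p-1)\gamma_t^2(C_\kappa u_{t-1}+\sigma_t)^2 .
\]
\end{lemma}

\subsection{Learning Rate, Uncertainty Terms, and Mini-batches}

From now on the sequences are those of GWW:
\[
n_t=\lceil C_\rho t^\rho\rceil,\qquad
\gamma_t=C_\gamma n_t^\beta t^{-\alpha},\qquad
\nu_t=n_t^{-\nu},\qquad
\sigma_t=C_\sigma n_t^{-\sigma}.
\]
Here $C_\rho$ is a positive integer, $C_\gamma,C_\sigma,\nu>0$, $\rho\in[0,1)$,
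$\beta\in[0,1]$ and $\sigma\in[0,1/2]$. Their two conditions on these parameters are
\begin{equation}\label{eq:cond}
a:=\alpha-\rho\beta\in(1/2,1),\qquad
\mu_\nu:=\mu-\ind{\rho=0}2D_\nu C_\rho^{-\nu}>0 .
\end{equation}
We use the exponents
\[
\zeta=\rho(2\sigma-\beta)+\alpha=a+2\rho\sigma,\qquad
\delta=\begin{cases}\zeta&\text{if }B_\nu=0,\\
\min\{\zeta,2\rho\nu\}&\text{if }B_\nu\ne0.\end{cases}
\]
Constants hidden in $\cO$ and $\asymp$ may depend on everything except the time index.
The symbol $\tilde\cO$ also hides logarithms.

\subsection{Stochastic Streaming Gradients}

\begin{theorem}[Last iterate]\label{thm:last}
Let \eqref{eq:cond} and Assumptions \ref{a:convex} and \ref{a:dep}--\ref{a:noise} hold
with $p\in\{2,4\}$. Then, for all $t\ge1$,
\[
u_t^2\le
K\exp\Biggl(-\frac{\mu C_\gamma N_t^{\frac{1+\rho\beta-\alpha}{1+\rho}}}
{8\,C_\rho^{\frac{1-\beta-\alpha}{1+\rho}}}\Biggr)
+\frac{2^{1+4\rho\nu}B_\nu^2}
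{\mu\mu_\nu C_\rho^{\frac{2\nu}{1+\rho}}N_t^{\frac{2\rho\nu}{1+\rho}}}
+\frac{128(p-1)C_\sigma^2C_\gamma}
{\mu\,C_\rho^{\frac{2\sigma-\beta-\alpha}{1+\rho}}N_t^{\frac{\zeta}{1+\rho}}},
\]
with the explicit constant $K$ of \eqref{eq:K}. In particular $u_t^2=\cO(t^{-\delta})$.
\end{theorem}

As $\mu_\nu\le\mu$, the case $p=2$ gives Theorem~1 of GWW with $C_\delta=8$,
$C_\delta'=2^{1+4\rho\nu}$ and $C_\delta''=128$. The case $p=4$ replaces their
fourth-moment lemma and its corollary.

\textbf{Sketch of proof.} For large $t$, Lemma~\ref{lem:step} bounds $u_t^2$ by a convex
combination of $u_{t-1}^2$ and a level $v_t$ of order $B_\nu^2\nu_t^2+\gamma_t\sigma_t^2$.
So the excess of $u_t^2$ over any constant $V\ge v_t$ contracts. One choice of $V$ gives
boundedness and a second gives the rate.

\textbf{Related work.} The factor $p-1$ is the smoothness constant of $L^p$ \citep{bcl},
which also appears in the martingale inequality of \citet{rio}. Recursions for a squared
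$L^p$ norm are known for unbiased SGD \citep{li,wei}. Our derivation for $p=4$ is direct
and needs no centered noise. Comparison arguments for scalar recursions go back to
\citet{chung}, the subtraction of a constant appears in \citet{dmg}, and the split at
$t/2$ is used by \citet{bm} and GWW.

\subsection{Averaged Stochastic Streaming Gradients}

GWW make two more assumptions for the average.

\begin{assumption}[Covariance of the scores]\label{a:cov}
$n_t^{2\sigma}\E[\nabla f_t(\theta^*)\nabla f_t(\theta^*)^\top]\preceq\Sigma+\Sigma_t$,
where $\Sigma,\Sigma_t\succeq0$, $\Tr\Sigma_t=C_\sigma'n_t^{-2\sigma'}$, $C_\sigma'\ge0$
and $\sigma'\in(0,1/2]$.
\end{assumption}

\begin{assumption}[For the projected method only]\label{a:proj}
$D_\Theta=\inf_{\theta\in\partial\Theta}|\theta-\theta^*|>0$, and
$\sup_{\theta\in\Theta}|\nabla f_t(\theta)|\le G_\Theta$ almost surely for all $t$.
\end{assumption}

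\begin{theorem}[Average]\label{thm:avg}
Let \eqref{eq:cond} and Assumptions \ref{a:convex}--\ref{a:cov} hold with $p=4$, and
let Assumption~\ref{a:proj} hold if $\Theta\ne\R^d$. Put
$\Lambda=\Tr(H^{-1}\Sigma H^{-1})$. Then, for all $t\ge1$,
\begin{align}
\bar\delta_t^{1/2}\le{}&
\frac{\Lambda^{1/2}}{N_t^{1/2}}\ind{\sigma=1/2}
+\frac{(2\Lambda)^{1/2}C_\rho^{\frac{1-2\sigma}{2(1+\rho)}}}
{N_t^{\frac{1+2\rho\sigma}{2(1+\rho)}}}\ind{\sigma<1/2}
+\frac{(2C_\sigma')^{1/2}C_\rho^{\frac{1-2(\sigma+\sigma')}{2(1+\rho)}}}
{\mu N_t^{\frac{1+2\rho(\sigma+\sigma')}{2(1+\rho)}}}
\label{eq:lead}\\
&+\cO\Bigl(N_t^{-\frac{2+\rho(2\sigma+\beta)-\alpha}{2(1+\rho)}}
+N_t^{-\frac{\zeta}{1+\rho}}\Bigr)\label{eq:second}\\
&+\ind{D_\nu\ne0}\,\cO\Bigl(N_t^{-\frac{\zeta+2\rho\nu}{2(1+\rho)}}\Bigr)
+\ind{B_\nu\ne0}\,\cO\Bigl(N_t^{-\frac{\rho\nu}{1+\rho}}\Bigr).\label{eq:depbias}
\end{align}
Inequality \eqref{eq:explicit} is a version with no hidden constants.
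\end{theorem}

\textbf{Comparison with the bound proved by GWW.} Their proof of Theorem~2 ends with a
bound consisting of \eqref{eq:lead}, terms of order at most \eqref{eq:second}, and
\begin{equation}\label{eq:theirs}
\tilde\cO\Bigl(N_t^{-\frac{\delta+\rho\nu}{2(1+\rho)}}\Bigr)+\ind{B_\nu\ne0}\Psi_t,
\end{equation}
where
\[
\Psi_t=\tilde\cO\Bigl(\max\Bigl\{
N_t^{-\frac{\rho(\sigma+\nu)}{2(1+\rho)}},\,
N_t^{-\frac{1+\rho(\beta+\nu)-\alpha}{1+\rho}},\,
N_t^{-\frac{1+2\rho\nu}{2(1+\rho)}},\,
N_t^{-\frac{\delta/2+\rho\nu}{2(1+\rho)}},\,
N_t^{-\frac{2\rho\nu}{1+\rho}}\Bigr\}\Bigr).
\]
Theorem~\ref{thm:avg} implies this bound for all parameters. Our dependence term in
\eqref{eq:depbias} is at most theirs because $\delta\le\zeta$. Our bias term is at most
the fourth entry of $\Psi_t$ because $\delta\le2\rho\nu$ when $B_\nu\ne0$.

\textbf{Comparison with the statement printed by GWW.} Their main text drops the first
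term of \eqref{eq:theirs}. That statement also follows from Theorem~\ref{thm:avg} if
\begin{equation}\label{eq:range}
B_\nu\ne0,\qquad\text{or}\qquad D_\nu=0,\qquad\text{or}\qquad
\rho\nu\ge\min\{1-a,\zeta/2\}.
\end{equation}
In these three cases our dependence term is, respectively, absorbed by the bias term,
absent, or absorbed by \eqref{eq:second}. Section~\ref{sec:example} shows that the
printed statement can fail otherwise.

\textbf{Behavior under bias.} Let $\sigma=1/2$ and $B_\nu\ne0$. Theorem~\ref{thm:avg}
gives $\bar\delta_t\le(\Lambda+o(1))/N_t$ as soon as $2\rho\nu>1+\rho$. To draw this
conclusion from $\Psi_t$, one needs at least $2\rho\nu>2+\rho$.

\textbf{Related work.} Linearization and summation by parts are the method of
\citet{pj} and \citet{bm}, which GWW follow. GWW isolate the scores
$\nabla f_t(\theta^*)$. Under dependence this produces two sums with correlated terms.
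We use instead the classical split into a martingale difference and a predictable part.
\citet{dmg} use that split to obtain $L^p$ rates for biased schemes and their weighted
averages. They assume an almost surely bounded bias and do not identify the leading
constant. Their proof needs a modified Burkholder-Davis-Gundy inequality and an
auxiliary linear process, neither of which occurs here. Our bound on the projection is a
pointwise form of the argument that GWW take from \citet{gp}.

\section{An Example}\label{sec:example}

Let $\Theta=\R$, $F(\theta)=\theta^2/2$, $\theta_0=0$ and $0<D_\nu<1/2$. Take independent
$\xi_t\sim\mathcal N(0,n_t^{-2\sigma})$, and define
\begin{equation}\label{eq:example}
M_t=\sum_{i=1}^tn_i\xi_i,\qquad
f_t(\theta)=\frac{\theta^2}{2}-\xi_t\theta
-D_\nu\nu_t\sign(M_{t-1})\frac{\theta|\theta|}{2},
\end{equation}
with $\sign(0)=0$. By symmetry, $\E f_t(\theta)=F(\theta)$ for each fixed $\theta$. The
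last term pushes the iterate in the direction of the accumulated noise.

\begin{proposition}\label{prop:example}
Let $a\in(1/2,1)$ and $\rho\nu<1-a$. The losses \eqref{eq:example} satisfy the hypotheses
of Theorem~\ref{thm:avg} with $B_\nu=C_\sigma'=0$ and $\Lambda=1$. For some $c>0$ and all
large $t$,
\[
\bar\delta_t^{1/2}\ge\frac1{N_t}\Bigl(\sum_{i=1}^tn_i^{2-2\sigma}\Bigr)^{1/2}
+c\,N_t^{-\frac{\zeta+2\rho\nu}{2(1+\rho)}} .
\]
\end{proposition}

\textbf{Discussion.} The dependence term in \eqref{eq:depbias} thus has the exact order
whenever \eqref{eq:second} does not absorb it. If $\sigma=1/2$, the first term above is
$N_t^{-1/2}$, so the printed statement of GWW fails for every choice of exponents with
$\rho\nu<\min\{1-a,\zeta/2\}$. If $\sigma<1/2$, it fails whenever $2\rho\nu<1-a$. For
instance, $n_t=1$ and $\alpha=2/3$ give $\bar\delta_t\asymp t^{-2/3}$, whereas the printed
statement would give $\cO(t^{-1})$.

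\section{Conclusions and Future Work}

Both bounds follow from one moment recursion and one decomposition of the averaged
error. The same argument gives smaller remainders and determines the worst-case cost of
dependence.

\textbf{Future perspectives.} Assumption~\ref{a:dep} looks only one step ahead, and
\eqref{eq:example} exploits this through a sign with long memory. It would be useful to
know how much decay of dependence across mini-batches is needed to remove the dependence
term.

\appendix

\section{Proofs}\label{sec:proofs}

Write $e_t=\theta_t-\theta^*$, $g_t=\nabla f_t(\theta_{t-1})$ and
$b_t=\E[g_t\mid\F_{t-1}]-\nabla F(\theta_{t-1})$. Assumptions
\ref{a:dep}--\ref{a:noise} give
\begin{equation}\label{eq:bg}
\|b_t\|_p\le\nu_t(D_\nu u_{t-1}+B_\nu),\qquad
\|g_t\|_p\le C_\kappa u_{t-1}+\sigma_t .
\end{equation}
By induction, every $u_t$ is finite. We first record two deterministic facts.

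\textbf{Convexity.} For $\theta=\theta^*+e\in\Theta$,
\begin{equation}\label{eq:drift}
\langle\nabla F(\theta),e\rangle\ge\mu|e|^2 .
\end{equation}
This is standard \citep{nng}. The function $\varphi(s)=(F(\theta^*+se)-F(\theta^*))/s$
has $\varphi(0+)=0$, and Assumption~\ref{a:convex} says that $\varphi'\ge\mu|e|^2/2$ on
$(0,1]$. Hence $\langle\nabla F(\theta),e\rangle=\varphi(1)+\varphi'(1)\ge\mu|e|^2$.

\textbf{Steps and observations.} With $\tau=(N_t/C_\rho)^{1/(1+\rho)}$,
\begin{equation}\label{eq:tau}
\tau/2\le t\le2\tau,\qquad n_t\le2N_t/\tau .
\end{equation}
Indeed, $C_\rho t^\rho\le n_t\le2C_\rho t^\rho$. Subadditivity gives
$n_t\le n_i+n_{t+1-i}$, and summing over $i$ gives $N_t\le tn_t\le2N_t$. The first claim
follows. The second follows from
$n_t^{1+\rho}\le2C_\rho(tn_t)^\rho\le2^{1+\rho}C_\rho N_t^\rho=(2N_t/\tau)^{1+\rho}$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Abbreviate $e=e_{t-1}$, $u=u_{t-1}$, $g=g_t$, $\gamma=\gamma_t$, and let
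$\ell=(\mu-D_\nu\nu_t)u^2-B_\nu\nu_tu$. Conditioning on $\F_{t-1}$ and using
\eqref{eq:drift}, H\"older's inequality and \eqref{eq:bg}, we get
\begin{equation}\label{eq:inner}
\E\bigl[|e|^{p-2}\langle e,g\rangle\bigr]\ge\mu u^p-u^{p-1}\|b_t\|_p\ge u^{p-2}\ell .
\end{equation}
The projection does not increase the distance to $\theta^*$, so
\[
|e_t|^2\le X+\gamma^2|g|^2,\qquad X=|e|^2-2\gamma\langle e,g\rangle .
\]
For $p=2$, take expectations and note that $\E X\le u^2-2\gamma\ell$.
For $p=4$, take $L^2$ norms to get $u_t^2\le\|X\|_2+\gamma^2\|g\|_4^2$. By
\eqref{eq:inner} and the Cauchy-Schwarz inequality,
\[
\E X^2\le u^2\bigl(u^2-4\gamma\ell+4\gamma^2\|g\|_4^2\bigr).
\]
The second factor is non-negative: this is forced if $u>0$, and $\ell=0$ if $u=0$. The
inequality $\sqrt{xy}\le(x+y)/2$ therefore gives
$\|X\|_2\le u^2-2\gamma\ell+2\gamma^2\|g\|_4^2$. In both cases
$u_t^2\le u^2-2\gamma\ell+(p-1)\gamma^2\|g\|_p^2$, and \eqref{eq:bg} finishes the proof.
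\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Set
\[
h_i=\frac{\mu\gamma_i}{2},\qquad
\eta_i=\ind{\rho>0}2D_\nu\nu_i+2(p-1)C_\kappa^2\gamma_i,\qquad
v_i=\frac{2B_\nu^2\nu_i^2}{\mu\mu_\nu}+\frac{4(p-1)\gamma_i\sigma_i^2}{\mu}.
\]
In Lemma~\ref{lem:step}, use $2B_\nu\nu_iu\le\mu_\nu u^2+B_\nu^2\nu_i^2/\mu_\nu$ and
$(x+y)^2\le2x^2+2y^2$. This yields
\begin{equation}\label{eq:rec}
u_i^2\le(1-2h_i+\eta_i\gamma_i)u_{i-1}^2+h_iv_i .
\end{equation}
Both $h_i$ and $\eta_i$ tend to zero. Let $T\ge0$ be the least integer such that
$h_i\le1$ and $\eta_i\le\mu/2$ for all $i>T$. Then
\begin{equation}\label{eq:contract}
u_i^2-V\le(1-h_i)(u_{i-1}^2-V)\qquad\text{whenever } i>T\text{ and }V\ge v_i .
\end{equation}
First take $V=v^*:=\sup_iv_i$. It follows that $\max\{u_i^2,v^*\}$ does not increase
after time $T$. Up to time $T$, \eqref{eq:rec} shows that step $i$ multiplies it by at
most $1+h_i+\eta_i\gamma_i$. So $\sup_iu_i^2\le K\exp(-\sum_{i\le2T}h_i)$, where
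\begin{equation}\label{eq:K}
K=\max\{u_0^2,v^*\}\exp\Bigl(\sum_{i\le2T}(\mu+\eta_i)\gamma_i\Bigr).
\end{equation}
Next, for $t\ge2T$, take $V=\max_{t/2<i\le t}v_i$ and iterate \eqref{eq:contract} over
$t/2<i\le t$:
\[
u_t^2\le K\exp\Bigl(-\sum_{t/2<i\le t}h_i\Bigr)+\max_{t/2<i\le t}v_i .
\]
For $t<2T$ this already follows from the bound on $\sup_iu_i^2$. There are at least $t/2$
indices in $(t/2,t]$, and each exceeds $\tau/4$ by \eqref{eq:tau}. On this range,
\[
\sum_ih_i\ge\frac{\mu C_\gamma C_\rho^\beta t^{1-a}}{4}
\ge\frac{\mu C_\gamma C_\rho^\beta\tau^{1-a}}{8},\qquad
\nu_i^2\le C_\rho^{-2\nu}\Bigl(\frac4\tau\Bigr)^{2\rho\nu},\qquad
\gamma_i\sigma_i^2\le2C_\gamma C_\sigma^2C_\rho^{\beta-2\sigma}
\Bigl(\frac4\tau\Bigr)^{\zeta}.
\]
Since $\zeta<2$, substituting the definition of $\tau$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Here $p=4$. The point $\theta^*$ is interior to $\Theta$, so letting $e\to0$ along rays
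in \eqref{eq:drift} gives $H\succeq\mu I$. Define
\[
\varepsilon_i=g_i-\E[g_i\mid\F_{i-1}],\qquad
\omega_i=g_i+\frac{\theta_i-\theta_{i-1}}{\gamma_i},\qquad
r_i=b_i+\bigl(\nabla F(\theta_{i-1})-He_{i-1}\bigr)-\omega_i .
\]
Thus $\gamma_i\omega_i$ is the displacement caused by the projection, and
$He_{i-1}=(e_{i-1}-e_i)/\gamma_i-\varepsilon_i-r_i$. Multiply by $n_i$ and sum. With
$w_i=n_i/\gamma_i$ and $w_0=0$,
\begin{equation}\label{eq:dec}
N_tH(\bar\theta_t-\theta^*)=A_t-\sum_{i=1}^tn_i\varepsilon_i-\sum_{i=1}^tn_ir_i,
\qquad A_t=\sum_{i=1}^tw_i(e_{i-1}-e_i).
\end{equation}
We bound the three terms using $U_i=\max\{u_{i-1},u_i\}$.

\emph{First term.} Summation by parts gives
$A_t=\sum_{i\le t}(w_i-w_{i-1})e_{i-1}-w_te_t$. The weights
$w_i=n_i^{1-\beta}i^\alpha/C_\gamma$ increase, so
$0\le w_i-w_{i-1}\le2\sqrt{w_i}\,(\sqrt{w_i}-\sqrt{w_{i-1}})$. Telescoping,
\begin{equation}\label{eq:abel}
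\|A_t\|_2\le3\sqrt{w_t}\,\max_{1\le i\le t}\sqrt{w_i}\,U_i .
\end{equation}

\emph{Second term.} The vectors $H^{-1}\varepsilon_i$ are martingale differences, hence
orthogonal in $L^2$. Conditional centering does not increase an $L^2$ norm. So
Assumptions \ref{a:lip} and \ref{a:cov} give
\[
\|H^{-1}\varepsilon_i\|_2\le\|H^{-1}g_i\|_2
\le\Lambda^{1/2}n_i^{-\sigma}
+\mu^{-1}\sqrt{C_\sigma'}\,n_i^{-\sigma-\sigma'}+\mu^{-1}C_\kappa U_i .
\]

\emph{Third term.} Integrating Assumption~\ref{a:hess} along a segment gives
$|\nabla F(\theta_{i-1})-He_{i-1}|\le C_\nabla'|e_{i-1}|^2/2$. Without projection,
$\omega_i=0$. With projection, $\theta_i$ is at least as close to
$\theta_{i-1}-\gamma_ig_i$ as $\theta_{i-1}\in\Theta$ is, so
$|\omega_i|\le|g_i|\le G_\Theta$. Also $\omega_i\ne0$ forces $\theta_i\in\partial\Theta$,
and then $|e_i|\ge D_\Theta$. Therefore $|\omega_i|\le G_\Theta|e_i|^2/D_\Theta^2$, and
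\[
\|r_i\|_2\le R_i:=\nu_i(D_\nu U_i+B_\nu)
+\Bigl(\frac{C_\nabla'}{2}+\frac{G_\Theta}{D_\Theta^2}\Bigr)U_i^2,
\]
where $G_\Theta/D_\Theta^2$ is read as $0$ if $\Theta=\R^d$.

Put $S_t(x)=N_t^{-2}\sum_{i\le t}n_i^{2-2x}$. Apply $H^{-1}$ to \eqref{eq:dec} and use
the triangle inequality, in $L^2$ and then in $\R^t$. We obtain
\begin{equation}\label{eq:explicit}
\begin{split}
\bar\delta_t^{1/2}\le{}&\sqrt{\Lambda S_t(\sigma)}
+\frac{\sqrt{C_\sigma'S_t(\sigma+\sigma')}}{\mu}\\
&+\frac1{\mu N_t}\Biggl[3\sqrt{w_t}\max_{1\le i\le t}\sqrt{w_i}\,U_i
+C_\kappa\Bigl(\sum_{i=1}^tn_i^2U_i^2\Bigr)^{1/2}+\sum_{i=1}^tn_iR_i\Biggr].
\end{split}
\end{equation}

\emph{Leading terms.} We have $S_t(1/2)=1/N_t$. By \eqref{eq:tau},
$S_t(0)\le n_t/N_t\le2/\tau$ and $S_t(1)=t/N_t^2\le2\tau/N_t^2$. For $x\in[0,1]$,
H\"older's inequality gives
\[
S_t(x)\le S_t(0)^{1-x}S_t(1)^x
\le2\,C_\rho^{\frac{1-2x}{1+\rho}}N_t^{-\frac{1+2\rho x}{1+\rho}} .
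\]
So the first line of \eqref{eq:explicit} is at most \eqref{eq:lead}.

\emph{Remaining terms.} We have $n_i\asymp i^\rho$, $w_i\asymp i^{\rho+a}$ and
$N_t\asymp t^{1+\rho}$, and Theorem~\ref{thm:last} gives $U_i=\cO(i^{-\delta/2})$.
Moreover $\delta\le\zeta\le\rho+a<\rho+1$. The first term in brackets is therefore
$\cO(t^{\rho+a-\delta/2})$. The second is $\cO(t^{\rho+1/2-\delta/2})$, which is smaller
since $a>1/2$. For the third, $R_i=\cO(i^{-k})$, where $k$ is the least of $\delta$, of
$\delta/2+\rho\nu$ if $D_\nu\ne0$, and of $\rho\nu$ if $B_\nu\ne0$. As $k<\rho+1$, the
third term is $\cO(t^{1+\rho-k})$. The second line of \eqref{eq:explicit} is thus
\[
\cO\bigl(t^{-(1-a+\delta/2)}+t^{-\delta}
+\ind{D_\nu\ne0}t^{-\delta/2-\rho\nu}+\ind{B_\nu\ne0}t^{-\rho\nu}\bigr).
\]
If $\delta=\zeta$, this is \eqref{eq:second} plus \eqref{eq:depbias}, because
$2(1-a)+\zeta=2+\rho(2\sigma+\beta)-\alpha$. Otherwise $B_\nu\ne0$ and $\delta=2\rho\nu$,
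and all four terms are $\cO(t^{-\rho\nu})$, which is the bias term of \eqref{eq:depbias}.
\end{proof}

\textbf{A further case of the printed statement.} Let $\sigma<1/2$, $\Lambda>0$ and
$2\rho\nu>1-a$. The dependence term is then of smaller order than the $\Lambda$ term of
\eqref{eq:lead}. That term can absorb it, since $S_t(\sigma)\le n_t^{1-2\sigma}/N_t$ and
$n_t\tau/N_t\to(1+\rho)^{\rho/(1+\rho)}<2$ leave a fixed margin in its constant. So
\eqref{eq:explicit} gives the printed statement of GWW in this case too, in addition to
\eqref{eq:range}.

\section{Verification of the Example}\label{sec:verif}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We have $\nabla f_t(\theta)=\theta-\xi_t-D_\nu\nu_t\sign(M_{t-1})|\theta|$ and
$\F_t=\sigma(\xi_1,\dots,\xi_t)$. The assumptions hold for $p=2$ and $p=4$ with
$\mu=H=\Sigma=1$, $C_\kappa=3/2$, $C_\sigma=3^{1/4}$ and
$B_\nu=C_\nabla'=C_\sigma'=0$. Also $\mu_\nu\ge1-2D_\nu>0$, and $\nabla F$ is Lipschitz
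as GWW require. Below, $c_1,c_2,\dots$ are positive constants and $t$ is large.

\emph{Size of the iterates.} We can write
$\theta_i=(1-\lambda_i\gamma_i)\theta_{i-1}+\gamma_i\xi_i$ with an $\F_{i-1}$-measurable
$\lambda_i\in[1/2,3/2]$. Hence $\delta_i=\E\theta_i^2$ satisfies
$\delta_i\ge(1-3\gamma_i)\delta_{i-1}+\gamma_i^2n_i^{-2\sigma}$. With
$V=\frac13\min_{t/2<i\le t}\gamma_in_i^{-2\sigma}$, this gives
$V-\delta_i\le(1-3\gamma_i)(V-\delta_{i-1})$ for $t/2<i\le t$. Iterating,
\[
\delta_t\ge V\Bigl(1-\exp\Bigl(-3\sum_{t/2<i\le t}\gamma_i\Bigr)\Bigr)\ge c_1t^{-\zeta}.
\]
Theorem~\ref{thm:last} gives $\E\theta_t^4=\cO(t^{-2\zeta})$. By the Paley-Zygmund
inequality,
\[
\mathbb P(\theta_t^2\ge\delta_t/2)\ge\frac{\delta_t^2}{4\E\theta_t^4}\ge2c_2 .
\]
Since $M_t$ is a centered Gaussian variable, $\mathbb P(|M_t|\le c_2\|M_t\|_2)\le c_2$.
With probability at least $c_2$, both $\theta_t^2\ge\delta_t/2$ and
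$|M_t|>c_2\|M_t\|_2$ hold. Thus
\begin{equation}\label{eq:corr}
\E|M_t\theta_t|\ge c_3\|M_t\|_2\,t^{-\zeta/2}.
\end{equation}

\emph{Size of the average.} Identity \eqref{eq:dec} reads
\[
N_t\bar\theta_t=A_t+M_t+D_\nu\sum_{i=1}^tn_i\nu_i\sign(M_{i-1})|\theta_{i-1}| .
\]
Multiply by $M_t/\|M_t\|_2$ and take expectations. The Cauchy-Schwarz inequality and
$\E[M_t\mid\F_{i-1}]=M_{i-1}$ give
\[
N_t\bar\delta_t^{1/2}\ge\|M_t\|_2-\|A_t\|_2
+D_\nu\sum_{i=1}^tn_i\nu_i\frac{\E|M_{i-1}\theta_{i-1}|}{\|M_t\|_2}.
\]
Here $\|M_t\|_2^2=\sum_{i\le t}n_i^{2-2\sigma}$, so $\|M_{i-1}\|_2\asymp\|M_t\|_2$ for
$t/2<i\le t$. By \eqref{eq:corr}, these indices contribute at least
$c_4N_tt^{-\zeta/2-\rho\nu}$, and the others contribute a non-negative amount. Finally,
\eqref{eq:abel} gives $\|A_t\|_2=\cO(N_tt^{-\zeta/2-(1-a)})$, which is of smaller order
because $\rho\nu<1-a$. Dividing by $N_t$ proves the claim.
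\end{proof}

\end{document}
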